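# On a Short Proof of the Expected Gram Determinant Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Gomez and Schmidhuber bounded the size of the online kernel sparsification dictionary through a formula for the expected Gram determinant of i.i.d. samples in a Hilbert space. We prove this formula in a few lines, without expanding any determinant. Since volume is base times height, each sample can be exchanged for a weighted eigenvector of the covariance operator, and a Gram determinant of eigenvectors is 0 or 1. The argument works directly in infinite dimension and needs only a finite second moment. We also give short proofs of the tail bound for the dictionary and of its sub-linear growth, which holds almost surely.

## 1. Introduction

Kernel least squares becomes expensive on large data sets, and a standard remedy is to work in the span of a small *dictionary* of samples. *Online Kernel Sparsification* (OKS; Engel et al. 2004) builds the dictionary in one pass, keeping a sample whenever it lies far from the span of those already kept. Sun et al. (2012) showed that for i.i.d. data this dictionary grows sub-linearly. Their analysis rests on one main theorem: the expected determinant of a $k\times k$ Gram matrix is $k!$ times the $k$-th elementary symmetric function of the covariance eigenvalues.

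Several proofs of this formula are known. The original one uses characteristic polynomials, the law of large numbers for U-statistics, and an assumption on the convergence of empirical eigenvalues. Martin and Canfield (2013) treat finite dimension by counting cycles of permutations. The formula also gives the normalizing constant of continuous volume sampling (Belhadji et al., 2020). The simplest earlier proofs we know use the Cauchy–Binet and Andréief identities or, equivalently, exterior powers. These all rely on expansions into minors or permutations, which suggests a question:

> Does the formula follow from "volume equals base times height", the identity on which OKS itself is built?

We show that it does, and recover the dictionary bound in two steps:

1. In each of its arguments, the Gram determinant is a sum of squares of linear functionals. Its integral is therefore unchanged if the sampling distribution is replaced by point masses on the eigenvectors, where the formula can be read off.

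2. From a set of samples with large determinant, one sample can always be deleted so that the determinant stays large. A union bound then controls the dictionary.

The closest precedents for step 1 are the base-times-height computation of Pivovarov (2010) for isotropic vectors, and the proof by Marcus et al. (2015) that certain expected characteristic polynomials depend only on covariances.

Sections 2 and 3 carry out the two steps, with theorems numbered as in Sun et al. (2012). The proof of the main theorem ends in Section 2.1. Section 4 compares it with earlier proofs and credits its ingredients.

## 2. The Gram Determinant

Let $P$ be a Borel distribution on a real separable Hilbert space $\mathcal H$, with $\mathbb E_{\phi\sim P}\|\phi\|^2<\infty$. The covariance operator $\mathcal C=\mathbb E[\phi\otimes\phi]$ is positive and has trace $\mathbb E\|\phi\|^2$. By the spectral theorem, $\mathcal C=\sum_a\lambda_a\,e_a\otimes e_a$, where $(e_a)$ is a finite or countable orthonormal family and $\lambda_1\ge\lambda_2\ge\cdots\ge0$ is summable. In other words,

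$$\mathbb E\langle\phi,u\rangle^2=\sum_a\lambda_a\langle e_a,u\rangle^2\qquad\text{for all }u\in\mathcal H.\tag{1}$$

For $x_{1:k}=(x_1,\dots,x_k)\in\mathcal H^k$, write $G_k(x_{1:k})$ for the matrix with entries $\langle x_i,x_j\rangle$, and set $\det G_0=1$. If $x_{-i}$ is the list with $x_i$ removed, the base-times-height identity reads

$$\det G_k(x_{1:k})=\det G_{k-1}(x_{-i})\cdot\operatorname{dist}(x_i,\operatorname{span}x_{-i})^2.\tag{2}$$

To check it, subtract from $x_i$ its projection onto $\operatorname{span}x_{-i}$. This acts on $G_k$ by row and column operations that preserve the determinant. Afterwards row $i$ has the squared distance on the diagonal and zeros elsewhere. Linear independence is not required, and induction on $k$ gives $\det G_k\ge0$.

### 2.1. The Expectation of the Gram Determinant

Define

$$\nu_k=k!\sum_{a_1<\dots<a_k}\lambda_{a_1}\cdots\lambda_{a_k}=\sum_{a_1,\dots,a_k\text{ distinct}}\lambda_{a_1}\cdots\lambda_{a_k}.$$

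**Theorem 1** *If $\phi_1,\dots,\phi_k\sim P$ are independent, then $\mathbb E[\det G_k(\phi_{1:k})]=\nu_k$.*

**Proof.** Let $\mu=\sum_a\lambda_a\delta_{e_a}$ be the finite measure with mass $\lambda_a$ at $e_a$. By (1), each function $x\mapsto\langle x,u\rangle^2$ has the same integral under $P$ and $\mu$.

Fix all arguments of $\det G_k$ except $x_i$, and let $(u_j)$ be an orthonormal basis of $(\operatorname{span}x_{-i})^\perp$. By (2),

$$\det G_k(x_{1:k})=\det G_{k-1}(x_{-i})\sum_j\langle x_i,u_j\rangle^2,$$

so this function of $x_i$ also has the same integral under $P$ and $\mu$. By Tonelli's theorem, we may therefore change the factors of the product measure $P^k$ to $\mu$ one at a time:

$$\int\det G_k\,dP^k=\int\det G_k\,d\mu^k=\sum_{a_1,\dots,a_k}\lambda_{a_1}\cdots\lambda_{a_k}\det G_k(e_{a_1},\dots,e_{a_k}).$$

The last Gram matrix is the identity if the indices are distinct, and has two equal rows otherwise. Hence the sum is $\nu_k$. ∎

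**Remark 1** *Tonelli's theorem applies because $\det G_k$ is continuous and non-negative. The basis $(u_j)$ serves only to compare two inner integrals at a fixed $x_{-i}$, so it need not be chosen measurably.*

**Remark 2** *If $\sum_a\lambda_a=1$, as for the Gaussian kernel, then $\mu$ is a probability distribution and the proof reduces the theorem to the birthday problem: $\mathbb E[\det G_k]$ is the chance that $k$ independent draws from $(\lambda_a)$ are all different.*

### 2.2. The Decay of $\nu_k$

The asymptotic statements below all come from one estimate.

**Lemma 1** *For $s>0$, let $L(s)=\sum_a\log(1+s\lambda_a)$. Then $\nu_k/k!\le s^{-k}e^{L(s)}$, and $L(s)=o(s)$ as $s\to\infty$.*

**Proof.** Multiplying out $e^{L(s)}=\prod_a(1+s\lambda_a)$ gives non-negative terms, and those of degree $k$ add up to $s^k\nu_k/k!$. Next, $s^{-1}\log(1+s\lambda_a)$ is at most $\lambda_a$ and tends to zero, so $L(s)/s\to0$ by dominated convergence. ∎

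**Corollary 1** *For each $\alpha>0$, we have $\nu_k=o(\alpha^k)$.*

**Proof.** Taking $s=2k/\alpha$ and using $k!\le k^k$ gives $\alpha^{-k}\nu_k\le2^{-k}e^{o(k)}$. ∎

### 2.3. Higher Moments

Let $m\ge2$ be an integer and suppose $\mathbb E\|\phi\|^{2m}<\infty$, as holds for a bounded kernel. Since $\langle x^{\otimes m},y^{\otimes m}\rangle=\langle x,y\rangle^m$, the tensor $\phi^{\otimes m}$ is a feature vector for the $m$-th power of the kernel. Let $\nu_k^{(m)}$ be $\nu_k$ computed from its covariance eigenvalues.

**Theorem 2** $\mathbb E[(\det G_k)^m]\le\nu_k^{(m)}$.

**Proof.** Let $d_i=\operatorname{dist}(\phi_i,\operatorname{span}\phi_{1:i-1})$. If $d_i>0$, take a unit vector $u$ orthogonal to $\phi_{1:i-1}$ with $\langle\phi_i,u\rangle=d_i$. The unit vector $u^{\otimes m}$ is orthogonal to $\phi_j^{\otimes m}$ for $j<i$, and has inner product $d_i^m$ with $\phi_i^{\otimes m}$. So $\phi_i^{\otimes m}$ is at distance at least $d_i^m$ from the span of its predecessors, which is also true if $d_i=0$. Iterating (2),

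$$\det G_k(\phi_1^{\otimes m},\dots,\phi_k^{\otimes m})\ge\prod_id_i^{2m}=(\det G_k(\phi_{1:k}))^m.$$

Now apply Theorem 1 to $\phi^{\otimes m}$. ∎

## 3. Bounding the Dictionary

Fix $\alpha>0$ and let $\phi_1,\phi_2,\dots\sim P$ be independent. Starting from the empty dictionary, OKS keeps a sample exactly when its squared distance from the span of the current dictionary exceeds $\alpha$. Let $\mathcal D_n$ be the set of indices kept among the first $n$.

For $\mathcal A\subseteq\{1,\dots,n\}$, write $G_{\mathcal A}$ for the Gram matrix of $(\phi_i)_{i\in\mathcal A}$, and call $\mathcal A$ *large* if $\det G_{\mathcal A}>\alpha^{|\mathcal A|}$. Following Sun et al. (2012), let $k_n^*$ be the greatest cardinality of a large set, or zero if there is none. A non-empty dictionary is large by (2), so $|\mathcal D_n|\le k_n^*$.

**Lemma 2** *A large set $\mathcal A$ with $r\ge2$ elements has a large subset with $r-1$ elements.*

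**Proof.** Suppose some $\phi_i$ with $i\in\mathcal A$ has squared distance at most $\alpha$ from the span of the other samples in $\mathcal A$. Then (2) gives

$$\alpha^r<\det G_{\mathcal A}\le\alpha\det G_{\mathcal A\setminus\{i\}},$$

so $\mathcal A\setminus\{i\}$ is large. Otherwise each sample in $\mathcal A$ has squared distance greater than $\alpha$ from the span of the others, and hence from the span of any subfamily of them. Iterating (2) shows that every non-empty subset of $\mathcal A$ is large. ∎

**Theorem 3** *For $1\le k\le n$,*

$$\mathbb P[|\mathcal D_n|\ge k]\le\mathbb P[k_n^*\ge k]\le\alpha^{-k}\binom nk\nu_k,$$

*and the last inequality is strict if $\nu_k>0$.*

If $\nu_k=0$, all three quantities vanish. The strict inequality stated by Sun et al. (2012) must therefore be read with the same proviso.

**Proof.** If $k_n^*\ge k$, repeated use of Lemma 2 gives a large set with exactly $k$ elements. Put $X=\det G_k(\phi_{1:k})$. The union bound, Markov's inequality and Theorem 1 yield

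$$\mathbb P[k_n^*\ge k]\le\binom nk\mathbb P[X>\alpha^k]\le\binom nk\alpha^{-k}\nu_k.$$

The underlying inequality $\alpha^k\,\mathbb I[X>\alpha^k]\le X$ is strict wherever $X>0$. This event has positive probability if $\nu_k>0$. ∎

**Corollary 2** *Almost surely $k_n^*/n\to0$, and hence $|\mathcal D_n|/n\to0$.*

**Proof.** Let $t>1$. Combine Theorem 3, the bound $\binom nk\le n^k/k!$, and Lemma 1 with $s=tn/\alpha$ to get

$$\mathbb P[k_n^*\ge k]\le t^{-k}e^{L(tn/\alpha)}.\tag{3}$$

This is trivial for $k>n$, and extends to all real $k>0$ by rounding up. For $t=e$ and $k=\varepsilon n$, the right side is $e^{-\varepsilon n+o(n)}$, which is summable for every $\varepsilon>0$. The Borel–Cantelli lemma finishes the proof. ∎

Sun et al. (2012) state this convergence in probability. Their growth rates also follow from (3), which shows that for $\delta\in(0,1)$, with probability at least $1-\delta$,

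$$|\mathcal D_n|\le\frac{L(tn/\alpha)+\log(1/\delta)}{\log t}.$$

Fix $\alpha$ and $\delta$. If $\lambda_a\le ca^{-(1+p)}$ with $p>0$, then

$$L(s)\le\int_0^\infty\log\left(1+csx^{-(1+p)}\right)dx=O\left(s^{1/(1+p)}\right),$$

and $t=e$ gives $|\mathcal D_n|=O(n^{1/(1+p)})$.

If $\lambda_a\le c\sigma^{-a}$ with $\sigma>1$, there are $O(\log s)$ indices with $cs\sigma^{-a}>1$. Each contributes $O(\log s)$ to $L(s)$, and the other indices contribute $O(1)$ in total. So $L(s)=O(\log^2s)$, and $t=n$ gives $|\mathcal D_n|=O(\log n)$.

## 4. Discussion

The three theorems are due to Sun et al. (2012), and the contribution here is the route to them. We close with comments on a) the hypotheses, b) the earlier proofs of Theorem 1, and c) the origin of the ideas used.

### 4.1. On the Hypotheses

The original proof of Theorem 1 assumes that the empirical eigenvalues converge almost surely in $\ell^1$ (Assumption 1, Sun et al. 2012). No empirical eigenvalues appear above, so this assumption is not needed. The Cauchy–Binet proof avoids it as well.

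The samples also need not share a distribution, since each factor of the product measure is compared with $\mu$ separately. Theorems 1 and 3 and Corollary 2 thus hold for any independent samples with a common covariance operator $\mathcal C$.

### 4.2. Comparison with Earlier Proofs

The standard direct proof has four stages; a recent account is Appendix B of the preprint arXiv:2612.40473.

1. Truncate the spectral expansion to finitely many terms.
2. Write the Gram determinant as a sum of squared minors by Cauchy–Binet.
3. Integrate each squared minor as a signed sum over pairs of permutations. This is Andréief's identity (see Forrester, 2018).
4. Remove the truncation.

The exterior algebra version writes $\mathbb E[\det G_k]=k!\operatorname{tr}\Lambda^k\mathcal C$; see Simon (2005) for the formalism and Wynn and Zhigljavsky (2025) for its use with random volumes. It is brief once one has constructed $\Lambda^k\mathcal H$, identified its inner product as a determinant, and shown that wedges of basis vectors form an orthonormal basis. That construction contains the same algebra, since Parseval's identity in this basis is the Cauchy–Binet formula.

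The proof in Section 2.1 needs none of the four stages and no auxiliary space. It repeats one comparison of integrals in a single variable, and every term in it is non-negative. The Gram case of Cauchy–Binet is in fact a consequence. If $P$ is uniform on the rows of an $n\times d$ matrix $M$, then Theorem 1 with $k=d$, divided by $d!\,n^{-d}$, reads $\sum_{|S|=d}(\det M_S)^2=\det(M^\top M)$.

### 4.3. On the Origin of the Argument

Pivovarov (2010, Lemma 3) computes expected squared determinants by base times height, for isotropic vectors that are almost surely linearly independent. Fodor et al. (2019) relax the latter condition using small rotations and a limit. That method evaluates each expected squared height, which isotropy makes constant. For general $\mathcal C$ this expectation depends on the other samples. The exchange with $\mu$ avoids ever having to evaluate it.

That a squared determinant is a quadratic form in each vector is classical, and is exploited for example by Barvinok (1997). Marcus et al. (2015, Theorem 4.1) integrate independent rank-one terms one at a time, in an induction they credit to James Lee, which likewise replaces a use of Cauchy–Binet. Exchanging variables one by one for others with matching moments goes back to Lindeberg (1922). What we add is the exchange with the eigenvector measure $\mu$, after which nothing remains to compute. We are not aware of an earlier proof of Theorem 1 along these lines.

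The determinant inequality in the proof of Theorem 2 is a case of that of Oppenheim (1930). In Section 3, the quantity $k_n^*$ and the first-moment argument come from Sun et al. (2012). Lemma 2 replaces their appeal to an inequality of Cover and Thomas (1988), and its second case is the heredity observation of their Section 4.3.

## References

A. Barvinok. A simple polynomial time algorithm to approximate the permanent within a simply exponential factor. arXiv:math/9704218, 1997.

A. Belhadji, R. Bardenet, and P. Chainais. Kernel interpolation with continuous volume sampling. In *ICML'20*, 2020. arXiv:2002.09677.

T. M. Cover and J. A. Thomas. Determinant inequalities via information theory. *SIAM J. Matrix Anal. Appl.*, 9(3):384–392, 1988.

Y. Engel, S. Mannor, and R. Meir. The kernel recursive least-squares algorithm. *IEEE Transactions on Signal Processing*, 52(8):2275–2285, 2004.

F. Fodor, M. Naszódi, and T. Zarnócz. On the volume bound in the Dvoretzky–Rogers lemma. *Pacific J. Math.*, 301(1):89–99, 2019.

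P. J. Forrester. Meet Andréief, Bordeaux 1886, and Andreev, Kharkov 1882–83. arXiv:1806.10411, 2018.

*Kernel interpolation with continuous randomly pivoted Cholesky*. Preprint, arXiv:2612.40473.

J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.*, 15:211–225, 1922.

A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1):327–350, 2015.

J. G. Martin and E. R. Canfield. The expected characteristic and permanental polynomials of the random Gram matrix. arXiv:1309.2599, 2013.

A. Oppenheim. Inequalities connected with definite Hermitian forms. *J. London Math. Soc.*, 5:114–119, 1930.

P. Pivovarov. On determinants and the volume of random polytopes in isotropic convex bodies. *Geom. Dedicata*, 149:45–58, 2010.

B. Simon. *Trace ideals and their applications*. American Mathematical Society, second edition, 2005.

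Y. Sun, F. Gomez, and J. Schmidhuber. On the size of the online kernel sparsification dictionary. In *ICML'12*, 2012. arXiv:1206.4623.

H. P. Wynn and A. Zhigljavsky. An exterior algebra approach to generalised variances and cross-covariances. *Soft Computing*, 29(8):4247–4257, 2025.
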